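# Singular Values and the Convergence of GCR for Matrices with Positive-Definite Symmetric Part

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the generalized conjugate residual method (GCR, equivalently GMRES) for real matrices with positive-definite symmetric part. Given a compact set containing the singular values and a lower bound on the symmetric part, we determine the exact set of possible eigenvalues. We also determine the exact worst-case asymptotic convergence factor over matrices of all orders. The residual bounds involve neither the order of the matrix nor its eigenvectors. It follows that if conjugate gradients on the normal equations halves every residual in a fixed number m of steps, then the number of GCR steps per digit is polylogarithmic in the condition number. The dependence on m can be exponential.

## 1. Introduction

Let Ax = f be a real linear system whose coefficient matrix has positive-definite symmetric part M. The generalized conjugate residual method (GCR) of Eisenstat, Elman, and Schultz [8] produces residuals satisfying

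$$\|r_n\|=\min_{q\in P_n}\|q(A)r_0\|, \tag{1.1}$$

where $P_n$ is the set of real polynomials of degree at most n with q(0) = 1. The bounds derived from (1.1) in [8] are of two kinds. The first is

$$\|r_n\|\le\left[1-\lambda_{\min}(M)^2/\|A\|^2\right]^{n/2}\|r_0\| . \tag{1.2}$$

It uses only extreme quantities, so it cannot detect clustering. The second uses all the eigenvalues, but it is multiplied by the condition number of the eigenvector matrix.

GCR was proposed as an alternative to the conjugate gradient method for the normal equations $A^TAx=A^Tf$ (CGN), whose convergence is governed by the singular values of A. For general matrices, no condition on the singular values guarantees that (1.1) decreases before the last step. For the cyclic shift of order N, CGN needs one step and (1.1) can need N steps (see [16]). The cyclic shift, however, lies outside the class for which GCR was designed. We therefore ask: *when M is positive-definite, how fast must GCR converge on a matrix with given singular values?*

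The answer rests on an inequality between eigenvalues and singular values. If a < b are consecutive singular values and $\rho e^{i\theta}$ is an eigenvalue with a < ρ < b, then

$$\sinh\Big(\log\frac{\rho}{a}\Big)\,\sinh\Big(\log\frac{b}{\rho}\Big)\le\cos\theta . \tag{1.3}$$

A version of (1.3) that includes a lower bound on M describes the possible eigenvalues exactly. Polynomial approximation on the resulting region gives the exact worst-case convergence factor. For example, if the only singular values are 1 and κ ≥ 2, then the worst case is of order log κ iterations per digit, however nonnormal A is. The bound (1.2) gives order κ² at best.

Section 2 locates the eigenvalues. Section 3 gives residual bounds for GCR and its restarted version GCR(k), and shows that the rate for GCR is sharp. Section 4 compares GCR with CGN, and Section 5 relates the results to other bounds.

### Notation

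Norms are Euclidean, $(x,y)=x^*y$, and $K(A)=\|A\|\,\|A^{-1}\|$. For a complex matrix, $M=(A+A^*)/2$, and M ≥ μ means $\lambda_{\min}(M)\ge\mu$. For a bounded set S in the complex plane, let

$$E_n(S):=\min_{q\in P_n}\ \sup_{z\in S}|q(z)| .$$

We also allow the limiting case in which A is nonsingular and M is only semidefinite. GCR may then break down, and $r_n$ denotes the residual defined by (1.1), which is computed by GMRES [18].

## 2. Eigenvalues and Singular Values

In this section, we determine which eigenvalues are compatible with given singular values and a given lower bound on M. Without the lower bound, a matrix with singular values a and b can have an eigenvalue anywhere in the annulus a ≤ |z| ≤ b (see [11]).

Let Σ ⊂ [0,∞) be nonempty and compact, and let μ ≤ min Σ be real. For z with ρ := |z| in [min Σ, max Σ], let a be the largest element of Σ not exceeding ρ, and let b be the smallest element not less than ρ. Define Ω(Σ,μ) to be the set of all such z that satisfy

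$$\operatorname{Re}z\ge\mu,\qquad(\rho^2-a^2)(b^2-\rho^2)\le4\rho\,(\operatorname{Re}z-\mu)(ab-\mu\rho). \tag{2.1}$$

If ρ ∈ Σ, then the second condition follows from the first. If μ = 0 and a > 0, then the second condition is (1.3).

**Theorem 2.1.** If A is a complex matrix with singular values in Σ and M ≥ μ, then its eigenvalues lie in Ω(Σ,μ). Conversely, every point of Ω(Σ,μ) is an eigenvalue of such a matrix of order at most 2, and of a real such matrix of order at most 4.

*Proof.* Let Ax = zx with ‖x‖ = 1. Then Re z ≥ μ, and ρ = ‖Ax‖ lies in [min Σ, max Σ]. We may assume that a < ρ < b.

Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $A^*A$ belonging to the singular values ≤ a and ≥ b, respectively. Since a < ‖Ax‖ < b, both $\Pi_-x$ and $\Pi_+x$ are nonzero. Normalize them to unit vectors $x_-$ and $x_+$, which span a plane X containing x. Since $x_-\perp x_+$ and $Ax_-\perp Ax_+$, the restriction of A to X has the singular values

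$$a':=\|Ax_-\|\le a,\qquad b':=\|Ax_+\|\ge b .$$

Complete x to an orthonormal basis x, y of X, and write Ay = cx + w with w ⊥ x. The determinant and trace of the Gram matrix of Ax and Ay give

$$\rho^2\|w\|^2=a'^2b'^2,\qquad\rho^2+|c|^2+\|w\|^2=a'^2+b'^2 ,$$

so that

$$\|w\|=a'b'/\rho,\qquad|c|^2=(\rho^2-a'^2)(b'^2-\rho^2)/\rho^2 .$$

The compression of A to X has the matrix

$$\begin{pmatrix}z&c\\0&(y,w)\end{pmatrix},$$

and its Hermitian part is at least μ. Hence

$$|c|^2\le4(\operatorname{Re}z-\mu)(\operatorname{Re}(y,w)-\mu)\le4(\operatorname{Re}z-\mu)(a'b'/\rho-\mu).$$

This is (2.1) with a′, b′ in place of a, b.

Raising a′ to a preserves the inequality. So does then lowering b′ to b, because $(at-\mu\rho)/(t^2-\rho^2)$ is nonincreasing for t > ρ. Indeed, since μ ≤ a, the numerator of its derivative is

$$-at^2-a\rho^2+2\mu\rho t\le-a(t-\rho)^2 .$$

Conversely, let z ∈ Ω(Σ,μ). If ρ ∈ Σ, let $B_z$ be the 1 × 1 matrix z. Otherwise, let

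$$B_z:=\begin{pmatrix}z&c\\0&ab/\rho\end{pmatrix},\qquad c:=\frac{\sqrt{(\rho^2-a^2)(b^2-\rho^2)}}{\rho}. \tag{2.2}$$

Its determinant has modulus ab and its squared Frobenius norm is a² + b², so its singular values are a and b. By (2.1), its Hermitian part is at least μ. Regarding $B_z$ as a real-linear map of $\mathbb R^2$ or $\mathbb R^4$ gives the real matrix. Q.E.D.

**Corollary 2.2.** Let A be nonsingular with M ≥ 0. For every eigenvalue λ there is a singular value σ with

$$(\sqrt2-1)|\lambda|\le\sigma\le(\sqrt2+1)|\lambda| .$$

*Proof.* If |λ| is not itself a singular value, then one of the two factors on the left of (1.3) is at most 1. Moreover, $\sinh\log(\sqrt2+1)=1$. Q.E.D.

The factor √2 + 1 cannot be reduced. The matrix

$$\begin{pmatrix}1&2\\0&1\end{pmatrix}$$

has M ≥ 0, the single eigenvalue 1, and the singular values √2 ± 1. The same matrix shows that the threshold in the next result is sharp.

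**Theorem 2.3.** Let A be nonsingular with M ≥ 0 and no singular value in (a,b), where a > 0 and b > (3 + 2√2)a. Then no eigenvalue lies on the circle $|z|=\sqrt{ab}$. Counting multiplicities, the number of eigenvalues inside this circle equals the number of singular values ≤ a.

*Proof.* Let $\rho=\sqrt{ab}$, let $\Pi_\pm$ be as above, and set

$$T_t(z):=A(t\Pi_-+\Pi_+)-z(\Pi_-+t\Pi_+).$$

Then $T_1(z)=A-zI$, while $\det T_0(z)$ is a constant multiple of $z^{\operatorname{rank}\Pi_-}$. By the argument principle, it suffices to show that $T_t(z)$ is nonsingular for 0 ≤ t ≤ 1 and |z| = ρ.

Suppose that $T_t(z)v=0$ with v ≠ 0. Comparing norms shows that v lies in the range of neither projector. Write $v=\xi x_-+\eta x_+$, with ξ, η > 0 and unit vectors $x_\pm$ in the ranges of $\Pi_\pm$. Write $Ax_-=a'y_-$ and $Ax_+=b'y_+$ with $y_\pm$ orthonormal, so that a′ ≤ a and b′ ≥ b. Then

$$t\xi a'y_-+\eta b'y_+=z(\xi x_-+t\eta x_+). \tag{2.3}$$

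Normalizing the two sides gives parallel unit vectors

$$\hat y=\cos\vartheta\,y_-+\sin\vartheta\,y_+,\qquad\hat x=\cos\phi\,x_-+\sin\phi\,x_+ ,$$

with ϑ, φ ∈ [0, π/2]. Let α = ta′/ρ and β = tρ/b′, both of which are less than √2 − 1, and let $d=\sqrt{(1-\alpha^2)/(1-\beta^2)}$. Equality of the norms in (2.3) gives tan φ = βd and cot ϑ = α/d. Hence ϑ > φ and

$$\cot(\vartheta-\phi)=\frac{\alpha+\beta}{\sqrt{(1-\alpha^2)(1-\beta^2)}}<1 . \tag{2.4}$$

Now let $x'=-\sin\phi\,x_-+\cos\phi\,x_+$ and $y'=-\sin\vartheta\,y_-+\cos\vartheta\,y_+$. Each is orthogonal to both $\hat x$ and $\hat y$. With $\zeta=(\hat x,\hat y)$ and $s=(x',y')$, we have |ζ| = 1, |s| ≤ 1, and

$$
\begin{aligned}
(x_-,y_-)&=\zeta\cos\phi\cos\vartheta+s\sin\phi\sin\vartheta,&(x_-,y_+)&=\zeta\cos\phi\sin\vartheta-s\sin\phi\cos\vartheta,\\
(x_+,y_+)&=\zeta\sin\phi\sin\vartheta+s\cos\phi\cos\vartheta,&(x_+,y_-)&=\zeta\sin\phi\cos\vartheta-s\cos\phi\sin\vartheta .
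\end{aligned}
$$

The two inner products on the left have modulus at most cos(ϑ − φ). Also $|(x_-,y_+)|\ge\sin(\vartheta-\phi)$, and

$$|(x_-,y_+)|^2-|(x_+,y_-)|^2=(1-|s|^2)(\sin^2\vartheta-\sin^2\phi)\ge0 .$$

Since M is semidefinite on the span of $x_-$ and $x_+$, it follows that

$$(b'-a')\sin(\vartheta-\phi)\le\Big|b'(x_-,y_+)+a'\overline{(x_+,y_-)}\Big|\le2\sqrt{a'b'}\,\cos(\vartheta-\phi).$$

But b′ > (3 + 2√2)a′ implies $b'-a'>2\sqrt{a'b'}$, so this contradicts (2.4). Q.E.D.

## 3. Convergence of GCR and GCR(k)

In this section, we show that the region of Section 2 governs the residuals. From now on, Σ ⊂ (0,∞) is nonempty and compact, 0 ≤ μ ≤ min Σ, and Ω := Ω(Σ,μ). Let 𝒞(Σ,μ) be the class of real square matrices, of all orders, with singular values in Σ and M ≥ μ.

We first prove two preliminary results. The first is the minimax argument underlying the equality of worst-case and ideal GMRES for normal matrices [10, 12].

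**Lemma 3.1.** For every nonempty compact set S and every n, there are finitely many points $z_j\in S$ and weights $\nu_j\ge0$ with sum 1 such that

$$\min_{q\in P_n}\sum_j\nu_j|q(z_j)|^2=E_n(S)^2 .$$

*Proof.* For a probability measure ν on S, the integral $\int|q|^2d\nu$ is convex in q and linear in finitely many moments of ν. These moments range over a compact convex set. The minimax theorem gives a measure ν with $\min_q\int|q|^2d\nu=E_n(S)^2$. Carathéodory's theorem gives a finitely supported probability measure with the same moments. Q.E.D.

For the second result, define the relative pseudospectrum

$$\Lambda_\varepsilon(A):=\{z:\ \sigma_{\min}(zI-A)\le\varepsilon|z|\},\qquad0<\varepsilon\le\tfrac12 .$$

If A is nonsingular, then this set is compact and omits the origin. We use von Neumann's inequality [17] in the following form: if M ≥ μ, the eigenvalues of A lie in H := {Re z > μ}, and g is bounded and analytic on H, then $\|g(A)\|\le\sup_H|g|$.

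**Lemma 3.2.** Let A be nonsingular with M ≥ μ ≥ 0, and let 0 < ε ≤ 1/2. If g is analytic in a neighborhood of $S:=\Lambda_\varepsilon(A)\cap\overline H$, then

$$\|g(A)\|\le50\,\varepsilon^{-2}\max_S|g| .$$

*Proof.* We may assume that the eigenvalues lie in H. To obtain the general case, apply the result to A + δI and let δ ↓ 0, noting that $\Lambda_\varepsilon(A+\delta I)\cap\overline H$ eventually lies in any neighborhood of S. By scaling, it suffices to treat the case |g| ≤ 1 on S.

Let $s(z)=\sigma_{\min}(zI-A)/|z|$ and

$$\chi=\min\big(1,\max(0,\,2-2s/\varepsilon)\big).$$

This Lipschitz function equals 1 near the eigenvalues and vanishes outside $\Lambda_\varepsilon(A)$. Put $h=g\,\bar\partial\chi$ on H. Since $|\nabla s|\le(1+s)/|z|$, at almost every point where h ≠ 0 we have

$$|h(z)|\le\frac{3}{2\varepsilon|z|},\qquad\|(zI-A)^{-1}\|\le\frac{2}{\varepsilon|z|}. \tag{3.1}$$

Let $\psi(z)=z/(1+z)^2$, so that $|\psi(z/|z|)|\ge1/4$ for z ∈ H. With dm denoting area measure, define

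$$g_1(w):=-\frac1\pi\int_H\frac{\psi(w/|z|)^2}{\psi(z/|z|)^2}\,\frac{h(z)}{z-w}\,dm(z),\qquad w\in H .$$

The first quotient is analytic in w and equals 1 at w = z. Thus $g_1$ differs from the Cauchy transform of h by an analytic function, and $\bar\partial g_1=h$. It follows that $g_0:=\chi g-g_1$ is analytic on H. Near the eigenvalues $g_1$ is analytic and $g=g_0+g_1$, so that $g(A)=g_0(A)+g_1(A)$.

To bound $g_0(A)$, we use $|\psi(w)|\le|w|/(1+|w|^2)$ for Re w ≥ 0. By (3.1), after rescaling so that |w| = 1,

$$|g_1(w)|\le\frac{24}{\pi\varepsilon}\int_{\operatorname{Re}z>0}\frac{|z|}{(1+|z|^2)^2}\,\frac{dm(z)}{|z-w|}\le\frac{24}{\pi\varepsilon}\Big(\frac\pi3+\frac{\pi^2}2\Big)\le\frac{48}\varepsilon .$$

The two terms come from |z − w| < 1/2 and |z − w| ≥ 1/2. Von Neumann's inequality gives $\|g_0(A)\|\le1+48/\varepsilon$.

To bound $g_1(A)$, let $v=(I+tA)^{-2}x$. Since M ≥ 0,

$$\frac{d}{dt}\|(I+tA)^{-1}x\|^2=-2\operatorname{Re}(Av,\,v+tAv)\le-\frac2t\,\|\psi(tA)x\|^2 .$$

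Hence

$$\int_0^\infty\|\psi(tA)x\|^2\,\frac{dt}t\le\frac12\|x\|^2 ,$$

and the same holds for $A^*$. In the integral for $g_1(A)$, place one factor ψ(A/|z|) on each side of the resolvent and use polar coordinates. By (3.1) and the Cauchy–Schwarz inequality,

$$|(y,g_1(A)x)|\le\frac{48}{\varepsilon^2}\int_0^\infty\|\psi(tA^*)y\|\,\|\psi(tA)x\|\,\frac{dt}t\le\frac{24}{\varepsilon^2}\|x\|\,\|y\| .$$

Finally, $1+48/\varepsilon+24/\varepsilon^2\le50/\varepsilon^2$. Q.E.D.

Let $\Sigma_\eta:=\{s\ge0:\operatorname{dist}(s,\Sigma)\le\eta\}$, and define the enlarged region

$$\Omega_\varepsilon:=\big\{z:\ \operatorname{Re}z\ge\mu,\ \ z\in\Omega(\Sigma_{\varepsilon|z|},\ \mu-\varepsilon|z|)\big\}.$$

Every z in this region satisfies $\min\Sigma/(1+\varepsilon)\le|z|\le\max\Sigma/(1-\varepsilon)$.

**Theorem 3.3.** If A ∈ 𝒞(Σ,μ) and 0 < ε ≤ 1/2, then the residuals generated by GCR satisfy

$$\|r_n\|\le\min_{q\in P_n}\|q(A)\|\,\|r_0\|\le50\,\varepsilon^{-2}E_n(\Omega_\varepsilon)\,\|r_0\| . \tag{3.2}$$

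*Proof.* If $z\in\Lambda_\varepsilon(A)$, then z is an eigenvalue of A + F for some complex matrix F with ‖F‖ ≤ η := ε|z|. The singular values of A + F lie in $\Sigma_\eta$, and its Hermitian part is at least μ − η. By Theorem 2.1,

$$\Lambda_\varepsilon(A)\cap\overline H\subset\Omega_\varepsilon . \tag{3.3}$$

The result now follows from Lemma 3.2 and (1.1). Q.E.D.

We next show that the rate obtained from (3.2) cannot be improved. Let $W_n$ be the supremum of $\|r_n\|/\|r_0\|$ over all A ∈ 𝒞(Σ,μ) and all real $r_0\ne0$. Since $E_n(\Omega)$ is submultiplicative in n, the limit

$$\gamma(\Sigma,\mu):=\lim_{n\to\infty}E_n(\Omega)^{1/n}=\inf_{n\ge1}E_n(\Omega)^{1/n}$$

exists.

**Theorem 3.4.** For every n, $W_n\ge E_n(\Omega)$. Moreover,

$$\lim_{n\to\infty}W_n^{1/n}=\gamma(\Sigma,\mu)<1 . \tag{3.4}$$

*Proof.* We first note that if $z_j\in\Omega_{\varepsilon_j}$, $\varepsilon_j\to0$, and $z_j\to z$, then z ∈ Ω. This is clear if |z| ∈ Σ. Otherwise |z| lies in a gap (a,b) of Σ. For large j, the point $z_j$ then satisfies (2.1) with $a+\varepsilon_j|z_j|$, $b-\varepsilon_j|z_j|$, and $\mu-\varepsilon_j|z_j|$ in place of a, b, and μ, and we pass to the limit. Hence every neighborhood of Ω contains $\Omega_\varepsilon$ for small ε. The same argument with $\varepsilon_j=0$ shows that Ω is compact.

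For the lower bound, take $z_j$ and $\nu_j$ from Lemma 3.1 with S = Ω. Let A be the direct sum of the blocks $B_{z_j}$ from Theorem 2.1, regarded as a real matrix. Let the j-th block of $r_0$ be $\sqrt{\nu_j}$ times the first coordinate vector. Then A ∈ 𝒞(Σ,μ), $\|r_0\|=1$, and

$$\|q(A)r_0\|^2=\sum_j\nu_j|q(z_j)|^2$$

for every real polynomial q. Thus $\|r_n\|=E_n(\Omega)$.

For the upper bound, let γ′ > γ(Σ,μ), and choose d and $q\in P_d$ with $|q|<\gamma'^{\,d}$ on Ω. The same inequality holds on $\Omega_\varepsilon$ for some ε > 0. Using $q^{\lfloor n/d\rfloor}$ in (3.2) gives $\limsup W_n^{1/n}\le\gamma'$.

Finally, consider

$$p(z):=1-z+z^2 . \tag{3.5}$$

We have $|p(iy)|^2=1-y^2+y^4$ and $|p(e^{i\theta})|=|2\cos\theta-1|$. By the maximum principle, |p(z)| < 1 whenever 0 < |z| < 1 and Re z ≥ 0. The polynomial p(z/(2 max Σ)) therefore shows that $E_2(\Omega)<1$. Q.E.D.

Recall that GCR(k) is GCR restarted every k + 1 steps. Applying Theorem 3.3 to each cycle gives the following bound.

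**Corollary 3.5.** If A ∈ 𝒞(Σ,μ) and 0 < ε ≤ 1/2, then the residuals generated by GCR(k) satisfy

$$\|r_{j(k+1)}\|\le\big[50\,\varepsilon^{-2}E_{k+1}(\Omega_\varepsilon)\big]^j\,\|r_0\| .$$

For many purposes a rough description of $\Omega_\varepsilon$ is enough.

**Lemma 3.6.** If 0 < ε ≤ 1/8 and $z\in\Omega_\varepsilon$, then Σ meets the open interval (|z|/4, 4|z|).

*Proof.* Suppose not, and scale so that |z| = 1. The neighbors of 1 in $\Sigma_\varepsilon$ then satisfy a ≤ 3/8 and b ≥ 3. Dividing (2.1) by b², with μ − ε ≥ −1/8 in place of μ, gives

$$\frac{55}{72}\le(1-a^2)(1-b^{-2})\le4(1+\varepsilon)\Big(\frac ab+\frac\varepsilon{b^2}\Big)\le\frac{45}{72},$$

which is impossible. Q.E.D.

As in the symmetric case, a few well-separated small singular values only delay convergence.

**Corollary 3.7.** Let A be real and nonsingular with M ≥ μ ≥ 0, and let Σ be its set of singular values. Suppose that j of them, counted with multiplicity, are at most a, and that the others are at least 16a. For 0 < ε ≤ 1/8, let $\Omega_\varepsilon^+$ be the part of $\Omega_\varepsilon$ where |z| > 4a. Then

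$$\|r_{n+j}\|\le50\,\varepsilon^{-2}\,(3K(A))^j\,E_n(\Omega_\varepsilon^+)\,\|r_0\| .$$

*Proof.* By Theorem 2.3, exactly j eigenvalues $\lambda_1,\dots,\lambda_j$ lie in |z| < 4a. For $q\in P_n$, let

$$\tilde q(z)=q(z)\prod_{l=1}^j(1-z/\lambda_l)\in P_{n+j}.$$

Let $g=\tilde q$ for |z| > 4a and g = 0 for |z| < 4a. By the Cayley–Hamilton theorem on the invariant subspace of the $\lambda_l$, we have $g(A)=\tilde q(A)$. By Lemma 3.6, the circle |z| = 4a misses $\Omega_\varepsilon$, so Lemma 3.2 applies to g by (3.3). On $\Omega_\varepsilon^+$, each factor $|1-z/\lambda_l|$ is at most 3K(A). Q.E.D.

## 4. Comparison with the Normal Equations

In this section, we use the bounds of Section 3 to compare the two methods. The residual of CGN after m steps minimizes $\|q(AA^T)r_0\|$ over $q\in P_m$. Its relative norm is therefore at most $E_m(\Sigma^2)$, where $\Sigma^2=\{s^2:s\in\Sigma\}$.

When μ = 0, the region Ω contains iΣ. For $q\in P_{2m}$, the function Re q(is) is a member of $P_m$ evaluated at s². Hence Theorem 3.4 gives

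$$W_{2m}\ge E_m(\Sigma^2).$$

Thus, for equal numbers of matrix-vector products, the worst case of GCR on 𝒞(Σ,0) is never better than that of CGN. We now determine how much worse it can be.

**Theorem 4.1.** There are absolute constants c, C > 0 with the following properties. Let $0<s_1<\dots<s_m$ and 0 < δ < 1.

(a) If A is real, M ≥ 0, and all singular values lie in $\bigcup_j[s_j,2s_j]$, then $\|r_n\|\le\delta\|r_0\|$ whenever

$$n\ge C^m\log\frac2\delta\ \prod_{j=1}^{m-1}\log\frac{2s_{j+1}}{s_j}. \tag{4.1}$$

(b) Suppose that $s_{j+1}\ge2s_j$ for all j, and that

$$n<c\,\log\frac1\delta\ \prod_{j=1}^{m-1}\Big(1+c\log\frac{s_{j+1}}{s_j}\Big). \tag{4.2}$$

Then $\|r_n\|>\delta\|r_0\|$ for some $r_0$ and some real normal matrix with singular values in $\{s_1,\dots,s_m\}$ and $M\ge s_1/2$. On this matrix, CGN terminates in at most m steps.

*Proof.* For (a), take μ = 0 and ε = 1/8. By Lemma 3.6, $\Omega_\varepsilon$ is covered by the sets

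$$D_j:=\{z:\ s_j/4\le|z|\le8s_j,\ \operatorname{Re}z\ge0\}.$$

With p as in (3.5), let $p_j(z)=p(z/(16s_j))$. There is an absolute constant $c_1\in(0,1]$ such that $|p_j|\le e^{-c_1}$ on $D_j$. On $D_l$ we have $|p_j|\le1$ if l < j, and $|p_j|\le(2s_l/s_j)^2$ if l > j.

Let L = log(3200/δ), and define recursively

$$G_l:=L+2\sum_{j<l}n_j\log\frac{2s_l}{s_j},\qquad n_l:=\lceil G_l/c_1\rceil .$$

Then $q:=\prod_jp_j^{\,n_j}$ satisfies $|q|\le e^{-L}$ on every $D_l$. By (3.2), $\|r_n\|\le\delta\|r_0\|$ for n ≥ deg q.

It remains to bound the degree. Let $N_l=n_1+\dots+n_l$. Since $N_{l-1}\le G_l$ and $n_l\le2G_l/c_1$, we have $N_l\le3G_l/c_1$. Therefore

$$G_{l+1}\le G_l+2N_l\log\frac{2s_{l+1}}{s_l}\le G_l\Big(1+\frac6{c_1}\log\frac{2s_{l+1}}{s_l}\Big).$$

Since $\deg q=2N_m$ and $G_1=L\le12\log(2/\delta)$, this proves (a).

For (b), let Γ be the union of the arcs $\{s_je^{i\theta}:|\theta|\le\pi/3\}$. It suffices to show that $E_n(\Gamma)>\delta$. Indeed, Lemma 3.1 and the direct sum used in Theorem 3.4 then give the required matrix, and all its blocks are scaled rotations.

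Suppose that some $q\in P_n$ satisfies |q| ≤ δ on Γ. The function u = max(0, log(|q|/δ)) is subharmonic and vanishes on Γ. Its maximum U(t) on |z| = t is nondecreasing and convex in log t, and

$$U(s_1)\ge u(0)=\log(1/\delta).$$

Consider the disc |z| < 2 slit along $\{e^{i\theta}:|\theta|\le\pi/3\}$. Let τ ∈ (0,1) be the maximum, on |z| = 1, of the harmonic function with boundary values 0 on the slit and 1 on |z| = 2. By the maximum principle, $U(s_j)\le\tau U(2s_j)$. With $c=(\tau^{-1}-1)/\log2$, convexity gives

$$U(t)\ge U(s_j)\Big(1+c\log\frac t{s_j}\Big),\qquad t\ge2s_j . \tag{4.3}$$

Since U(t) ≤ n log t + O(1) as t → ∞, taking j = m in (4.3) shows that $n\ge c\,U(s_m)$. Taking $t=s_{j+1}$ for each j < m then contradicts (4.2). Q.E.D.

For fixed m and δ ≤ 1/2, the two estimates agree up to a constant factor. Table I gives three examples.

| Singular values | CGN steps, at most | Worst-case order of GCR steps |
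|---|---|---|
| 1, κ | 2 | log κ |
| 1, √κ, κ | 3 | (log κ)² |
| 1, 2, 4, …, κ | 1 + log₂ κ | between two positive powers of κ |

Table I. Iterations needed to halve the residual when M is positive-definite and κ is large.

The last line shows that GCR can be exponentially slower than CGN. Nevertheless, in contrast to the general nonsymmetric case, fast convergence of CGN forces a bound for GCR.

**Corollary 4.2.** Let A be real and nonsingular with M ≥ 0. Suppose that m steps of CGN reduce the norm of every initial residual by a factor of at least 2. Then, for 0 < δ < 1, the residuals generated by GCR satisfy $\|r_n\|\le\delta\|r_0\|$ whenever

$$n\ge\Big[C'\Big(1+\frac{\log K(A)}m\Big)\Big]^{5m}\log\frac2\delta ,$$

where C′ is an absolute constant.

*Proof.* Apply Lemma 3.1 to the spectrum of $AA^T$, and form $r_0$ from the corresponding unit eigenvectors with coefficients $\sqrt{\nu_j}$. The hypothesis then yields $q\in P_m$ with $|q(\sigma^2)|\le1/2$ at every singular value σ. Write the moduli of the roots of q as $t_l^2$ with $t_l>0$.

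Choose one singular value from each interval $[2^j,2^{j+1})$, j ∈ ℤ, that contains one. At most 3m of the chosen values lie in $\bigcup_l[t_l/2,2t_l]$. For any other chosen σ, each root with $t_l<\sigma/2$ contributes a factor of modulus greater than 1 to $q(\sigma^2)$. Hence

$$\frac12\ge\prod_{t_l>2\sigma}\Big(1-\frac{\sigma^2}{t_l^2}\Big)\ge1-\sum_{t_l>2\sigma}\frac{\sigma^2}{t_l^2}.$$

For fixed l, the sum of $\sigma^2/t_l^2$ over the chosen $\sigma<t_l/2$ is less than 1. So there are at most 2m values of this second kind.

Thus the singular values lie in at most 5m intervals $[s_j,2s_j]$, and the ratio of the largest $s_j$ to the smallest is at most 2K(A). By the arithmetic-geometric mean inequality, the product in (4.1) is at most $[1+\log(2K(A))/(5m)]^{5m}$. The result follows from Theorem 4.1(a). Q.E.D.

## 5. Other Approaches

In this section, we relate our results to other bounds for (1.1) and identify the ideas that we have borrowed.

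Most refinements of (1.2) use the field of values. Beckermann, Goreinov, and Tyrtyshnikov [2] improved the convergence factor in this way, and Crouzeix and Palencia [7] showed that the field of values is a (1 + √2)-spectral set. Badea, Beckermann, and Crouzeix [1] and Crouzeix and Greenbaum [6] also allow a disc about the origin to be removed. When Σ is an interval, Ω is the intersection of an annulus and a half-plane, and the upper bound in (3.4) already follows from [1]. Sharp degree estimates in terms of a condition number and an angular gap in the spectrum are given in [5].

What is new here is the use of the gaps in Σ. For Σ = {1, κ}, any convex region that contains the eigenvalues of the whole class contains [1, κ], with or without a disc about the origin removed. Such a region cannot guarantee fewer than order √κ iterations, whereas the true worst case for μ = 0 is of order log κ.

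Other bounds need further information about the particular matrix. Embree [9] extends (1.2) by solving a Lyapunov equation. Pseudospectral bounds [19] can detect gaps, but they require resolvent norms. Lemma 3.2 is a bound of this type, and Theorem 2.1 supplies the resolvent information in advance. Singular values also occur in the bounds of Moret [15] and Blechta [3], but there they are the singular values of a compact perturbation rather than of A.

Several of our tools are familiar. Compression to a plane containing an eigenvector is the idea behind the quadratic numerical range of Langer and Tretter [13]. We choose the plane from singular subspaces. The proof of Lemma 3.2 combines a standard $\bar\partial$ correction with the square function technique of McIntosh [14]. Removing outlying eigenvalues by linear factors, as in Corollary 3.7, follows Campbell, Ipsen, Kelley, and Meyer [4].

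Our sharpness statements concern the class 𝒞(Σ,μ), with the order of the matrix allowed to grow with n. For an individual matrix, another bound may be smaller. Our proofs also depend on the minimization property (1.1), so they do not apply to the truncated method Orthomin(k) of [8].

## REFERENCES

[1] C. Badea, B. Beckermann, and M. Crouzeix. Intersections of several disks of the Riemann sphere as K-spectral sets. *Communications on Pure and Applied Analysis* 8:37–54, 2009.

[2] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov. Some remarks on the Elman estimate for GMRES. *SIAM Journal on Matrix Analysis and Applications* 27:772–778, 2005.

[3] J. Blechta. Stability of linear GMRES convergence with respect to compact perturbations. arXiv:2005.12960, 2020.

[4] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer. GMRES and the minimal polynomial. *BIT* 36:664–675, 1996.

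[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[6] M. Crouzeix and A. Greenbaum. Spectral sets: numerical range and beyond. *SIAM Journal on Matrix Analysis and Applications* 40:1087–1101, 2019.

[7] M. Crouzeix and C. Palencia. The numerical range is a (1 + √2)-spectral set. *SIAM Journal on Matrix Analysis and Applications* 38:649–655, 2017.

[8] S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM Journal on Numerical Analysis* 20:345–357, 1983. Also Yale Research Report #209, 1981.

[9] M. Embree. Extending Elman's bound for GMRES. *Linear Algebra and Its Applications* 726:54–70, 2025.

[10] A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM Journal on Scientific Computing* 15:348–358, 1994.

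[11] A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proceedings of the American Mathematical Society* 5:4–7, 1954.

[12] W. Joubert. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. *SIAM Journal on Scientific Computing* 15:427–439, 1994.

[13] H. Langer and C. Tretter. Spectral decomposition of some nonselfadjoint block operator matrices. *Journal of Operator Theory* 39:339–359, 1998.

[14] A. McIntosh. Operators which have an H∞ functional calculus. *Proceedings of the Centre for Mathematical Analysis, Australian National University* 14:210–231, 1986.

[15] I. Moret. A note on the superlinear convergence of GMRES. *SIAM Journal on Numerical Analysis* 34:513–516, 1997.

[16] N. M. Nachtigal, S. C. Reddy, and L. N. Trefethen. How fast are nonsymmetric matrix iterations? *SIAM Journal on Matrix Analysis and Applications* 13:778–795, 1992.

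[17] J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Mathematische Nachrichten* 4:258–281, 1951.

[18] Y. Saad and M. H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 7:856–869, 1986.

[19] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, Princeton, 2005.
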